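# Optimal Epoch Bounds for the Distributed Structured Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The structured perceptron needs nothing from a model except a decoder. Iterative parameter mixing trains it on a cluster in at most $\kappa^2$ epochs, where $\kappa=R/\gamma$ is the ratio of radius to margin. Faster rates are known, but they use inference routines that also report margins of correctly decoded examples. In this paper we give a randomized mixing strategy that uses only the plain decoder and separates the training set exactly in $\tilde O(\kappa^{2/3})$ epochs. With $m$ examples and $S$ shards, its parallel decoding time is $\tilde O(m\kappa^{2/3}/S+\kappa^2)$, in place of $O(m\kappa^2/S)$. We also prove matching lower bounds. For large training sets in high dimension $M$, the optimal number of decoder calls per example is $\Theta(\min\{\kappa^2,(\kappa\ln M)^{2/3}\})$ for randomized learners and $\Theta(\kappa^2)$ for deterministic ones.

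## 1 Introduction

Much of the appeal of the structured perceptron (Collins, 2002) is that training and prediction use the same routine. The learner decodes an example, compares the result with the correct output, and changes its weights if the two differ. Decoding usually dominates the cost of training, so it matters how often each example must be decoded and how well this work can be divided among machines.

McDonald, Hall and Mann (2010) divided it by *iterative parameter mixing*, in which $S$ shards each run a perceptron epoch and then average their weights. Their main theorem bounds a weighted count of mistakes by $\kappa^2=R^2/\gamma^2$. They deduce that $\kappa^2$ epochs suffice for separation, so that with $m$ examples each machine decodes $O(m\kappa^2/S)$ times. The weighted count is already tight for one shard. In this paper we improve the bounds on epochs and decoding time, and determine how far they can be improved.

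The difficulty is that a decoder says nothing about an example it gets right. An example with a wide margin looks the same as one that the smallest update will break. We address this with *perturbed parameter mixing*, which mixes weights across epochs and decodes under Gaussian noise of growing variance. Let $M$ be the number of features, and let $\tilde O$ hide powers of $\ln(mM\kappa)$. We show that:

1. Perturbed parameter mixing finds a separating weight vector in $\tilde O(\kappa^{2/3})$ epochs and parallel decoding time $\tilde O(m\kappa^{2/3}/S+\kappa^2)$.
2. In high dimension, this time is optimal up to logarithmic factors for every $S\le m$.
3. If the training set is also large, the optimal number of decoder calls is $\Theta(m\min\{\kappa^2,(\kappa\ln M)^{2/3}\})$, with no logarithmic gap.
4. Deterministic learners need $\Omega(m\kappa^2)$ calls, so the randomization is necessary.

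Our strategy needs an upper bound on $R/\gamma$. Unlike iterative parameter mixing, it also sends sampled examples to the reducer. The reducer's decoding is included in all of our bounds.

## 2 Related Work

The theorem of McDonald et al. (2010) extends the mistake bound of Novikoff (1962). Jain et al. (2026) generalize it to stale updates, partial participation and noisy links, and recover the same bound when these effects are absent. Balcan et al. (2012) and Daumé III et al. (2012) save communication by reweighting and exchanging examples. Their boosting-style protocols return a vote over classifiers, whereas we require a single weight vector.

Faster training is possible with richer access to the data. For binary classification, Soheili and Peña (2012) need $O(\kappa\sqrt{\ln m})$ products with the data matrix, and Karmarkar et al. (2026a; 2026b) need $\tilde O(\kappa^{2/3})$. In a structured problem that matrix can have exponentially many rows. Methods for structured SVMs avoid forming it by using loss-augmented, top-$K$ or marginal inference (Lacoste-Julien et al., 2013; Pillutla et al., 2018).

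The closest work is that of Carmon et al. (2021) and Asi et al. (2021) on minimizing a maximum of convex losses, where the exponent $2/3$ already appears. Applied to the negated margins of the examples, Theorem 4 of Asi et al. gives a separator after
$$O\big([\,m(\kappa\ln m)^{2/3}+\kappa^2\,]\ln^2\kappa\big)$$
evaluations. Each evaluation must find the best *incorrect* output, even when the correct output wins. A plain decoder evaluates only the perceptron loss, whose minimum is attained by the useless vector $\mathbf 0$. The two kinds of access are provably different: their bound is free of $M$, while Theorem 4 below forces $\Omega(m\kappa^2)$ plain calls when $M$ is very large. For large $m$, and $M$ polynomial in $m$, our bound uses the weaker access and is also smaller than the one displayed by a factor $\ln^2\kappa$.

Several of our ingredients are borrowed. The local update is that of ROMMA (Li and Long, 2002). Sampling by multiplicative weights follows Clarkson (1995) and Clarkson et al. (2012). Gaussian smoothing is standard (Duchi et al., 2012) and has been applied to decoders (Berthet et al., 2020). Taking steps inversely proportional to a movement, and counting them by Hölder's inequality, follows the analysis of Monteiro and Svaiter (2013) and its use by Carmon et al. (2021). The latter paper also hides the links of a chain in different losses, as our lower bounds do, and our bound on sequential time adapts Nemirovski (1994). What we add is a way to obtain exact separation without observing margins, by letting the noise grow while every smoothed loss stays bounded, and a geometrically decaying chain that matches its cost.

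## 3 Structured Perceptron

Let $\mathcal T=\{(\mathbf x_t,\mathbf y_t)\}_{t=1}^m$ be a training set with finite output spaces $\mathcal Y_t$ and features $\mathbf f(\mathbf x,\mathbf y)\in\mathbb R^M$. The *constraints* of example $t$ are the vectors $\mathbf f(\mathbf x_t,\mathbf y_t)-\mathbf f(\mathbf x_t,\mathbf y')$ with $\mathbf y'\ne\mathbf y_t$. A vector *separates* $\mathcal T$ if its inner product with every constraint is positive. We assume that all constraints have norm at most $R$, and inner product at least $\gamma>0$ with some unit vector $\mathbf u$. The learner knows $m$, $M$ and a number $\kappa\ge R/\gamma\ge1$.

Let $\mathcal Z_t$ be the set of constraints of example $t$, rescaled to unit length. Then $\mathbf u\cdot\mathbf z\ge1/\kappa$ for all $\mathbf z\in\mathcal Z_t$. The loss
$$\ell_t(\mathbf w)=\max\Big\{0,\ \max_{\mathbf z\in\mathcal Z_t}(-\mathbf w\cdot\mathbf z)\Big\}$$
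is 1-Lipschitz, subadditive and positively homogeneous. It is used only in the analysis.

A learner sees the data only through *decoder calls* $(t,\mathbf w)$. If $\mathbf w\cdot\mathbf c>0$ for every constraint $\mathbf c$ of example $t$, the decoder reports success. Otherwise the call is a *mistake*, and the decoder returns a constraint with $\mathbf w\cdot\mathbf c\le0$. Thus ties count as mistakes. The answer is a fixed measurable function of $(t,\mathbf w)$.

The decoder is *exact* if the returned constraint minimizes $\mathbf w\cdot\mathbf c$, which is the usual arg max rule. Our upper bound holds for every decoder, and our lower bounds hold for exact ones.

There are $S\le m$ machines, each able to make one call per step. *Time* is the number of steps. Other computation is not charged. The result we improve is the following.

**Theorem 1** (McDonald et al. (2010)). *Suppose iterative parameter mixing makes $k_{i,n}$ mistakes on shard $i$ in epoch $n$, and gives that shard mixture coefficient $\mu_{i,n}$. Then $\sum_n\sum_i\mu_{i,n}k_{i,n}\le\kappa^2$. If $\mu_{i,n}$ is proportional to $k_{i,n}$, at most $\kappa^2$ epochs contain a mistake.*

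*Proof.* This is Theorem 3 and Section 4.3 of that paper. □

With equal shards, this gives $O(m\kappa^2)$ calls and time $O(m\kappa^2/S)$.

## 4 Distributed Structured Perceptron

We first show that deterministic strategies cannot improve these costs in high dimension. We then give a randomized strategy that does.

### 4.1 Deterministic Strategies

One might hope to save epochs through better mixture coefficients, momentum, or a better order of examples. The next theorem covers every deterministic scheme of this kind.

**Theorem 2.** *Let $\kappa\ge10$ and $M\ge m\kappa^2$. Suppose a deterministic learner, given any exact decoder, separates every training set with parameters $m,M,\kappa$. Then on some such set it makes at least $m\lfloor\kappa^2/100\rfloor$ calls.*

*Proof.* We describe a family of training sets that will be used again in Section 5. Any finite list of constraints defines an example: give the correct output the feature vector $\mathbf 0$, and add an incorrect output with feature vector $-\mathbf c$ for each listed $\mathbf c$.

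*Guards.* Fix a unit vector $\mathbf e_0$, let $V=\mathbf e_0^\perp$, and write $\mathbf w=w_0\mathbf e_0+\bar{\mathbf w}$ with $\bar{\mathbf w}\in V$. Every example contains the *guards* $\mathbf e_0+\mathbf g$, where $\mathbf g$ ranges over a fixed finite $\frac12$-net of the unit sphere of $V$. For every $\mathbf w$, some guard has inner product with $\mathbf w$ at most
$$\phi(\mathbf w)=w_0-\|\bar{\mathbf w}\|/2 .$$
So a separating vector has $\|\bar{\mathbf w}\|<2w_0$. The decoder is exact and breaks ties in a fixed order, with the guards first.

*The chain.* Take an integer $1\le J\le\kappa^2/100$ and orthonormal vectors $\mathbf e_1,\dots,\mathbf e_J\in V$. Put $\theta=5\sqrt J/\kappa\le\frac12$ and $\alpha=1/(4\sqrt J)$. Take $\tau>0$ with
$$4J\tau\le(1-\theta)^J\alpha. \tag{C}$$
In particular $\tau\le1/16$. Define
$$\mathbf c_1=\mathbf e_1-\alpha\mathbf e_0,\qquad \mathbf c_j=\mathbf e_j-(1-\theta)\mathbf e_{j-1}+4\tau\mathbf e_0\quad(2\le j\le J),$$
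and add $\mathbf c_j$ to an example $t_j$. The indices $t_j$ need not be distinct.

All constraints have norm at most 2. The vector $\mathbf u^*=4\sqrt J\,\mathbf e_0+2\sum_{j=1}^J\mathbf e_j$ has norm $\sqrt{20J}$. Its inner product is at least $2\sqrt J$ with each guard, $1$ with $\mathbf c_1$, and at least $2\theta$ with each other $\mathbf c_j$. Hence $R/\gamma\le\sqrt{20J}/\theta\le\kappa$.

Call $\mathbf w$ *$h$-blind* if $|\mathbf w\cdot\mathbf e_j|\le\tau\|\bar{\mathbf w}\|$ for all $j>h$. We need two facts.

(B1) *If $h<J$, no $h$-blind vector separates.* Scale a separating vector so that $w_0=1$. Then $\mathbf w\cdot\mathbf e_1>\alpha$ and $\mathbf w\cdot\mathbf e_j>(1-\theta)\mathbf w\cdot\mathbf e_{j-1}-4\tau$. By (C),
$$\mathbf w\cdot\mathbf e_J>(1-\theta)^J\alpha-4(J-1)\tau\ge4\tau>\tau\|\bar{\mathbf w}\|.$$

(B2) *An $h$-blind query never returns $\mathbf c_j$ with $j\ge h+2$.* For such $j$ we have $\mathbf w\cdot\mathbf c_j\ge4\tau\phi(\mathbf w)$. If $\phi(\mathbf w)>0$, the constraint is satisfied. Otherwise $4\tau\phi(\mathbf w)\ge\phi(\mathbf w)$, and a guard takes precedence.

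*The simulation.* Keep a counter $h$, initially 0. On a call $(t,\mathbf w)$, first increase $h$ by one if $h<J$ and $t=t_{h+1}$. Then answer as if all $\mathbf c_j$ with $j>h$ were absent. By (B2), this is the true answer whenever the query is $h$-blind for the value of $h$ before the call.

*The adversary.* Let $J=\lfloor\kappa^2/100\rfloor$ and choose any $\tau$ satisfying (C). Simulate the learner until it halts or requests its $mJ$-th call, choosing the training set along the way. Once the counter reaches $h$, let $t_{h+1}$ be the last of the $m$ examples to receive a new call. When that call arrives, choose $\mathbf e_{h+1}\in V$ orthogonal to $\mathbf e_1,\dots,\mathbf e_h$ and to all queries so far, including the current one.

Each increase of the counter takes at least $m$ calls, so the simulation ends with $h<J$. Let $t_{h+1}$ be an example not called since the counter reached $h$, and choose the later indices arbitrarily. Choose the remaining $\mathbf e_j$ orthonormal and orthogonal to the earlier ones, to all answered queries, and to the output if there is one. There is room because $mJ+J\le M-1$.

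Every answered query is blind, so the true run on this training set agrees with the simulation. The learner therefore either requests $mJ$ calls or, by (B1), fails to separate. □

The construction needs $\tau$ to be exponentially small in $\theta J$. A random unit vector has inner product about $M^{-1/2}$ with each hidden direction, so noise can expose constraints with so little slack. This suggests the next strategy.

### 4.2 Perturbed Parameter Mixing

The basic operation, shown in Figure 1, finds a correction $\mathbf d$ such that $\mathbf a+\mathbf d$ decodes example $t$ correctly. Its update projects the origin onto the intersection of two halfspaces, which takes $O(M)$ arithmetic operations.

> Correct$(t,\mathbf a)$
> 1. $\mathbf d=\mathbf 0$
> 2. while the call $(t,\mathbf a+\mathbf d)$ is a mistake, with normalized constraint $\mathbf z$
> 3. $\quad\mathbf d\leftarrow\arg\min\{\|\mathbf d^+\|:\ \mathbf d^+\cdot\mathbf d\ge\|\mathbf d\|^2,\ (\mathbf a+\mathbf d^+)\cdot\mathbf z\ge1\}$
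> 4. return $\mathbf d$
>
> Figure 1: Correcting one example.

The full strategy is shown in Figure 2. It has a parameter $q\ge1$, from which we define
$$\Lambda=24\ln(32mM\kappa),\qquad\beta=(em)^{1/q},\qquad N_0=(q\kappa\Lambda)^{2/3},\qquad r_0=\frac{4608\,\beta q\Lambda^2\kappa^2}{N_0}.$$
A second parameter $r\in[r_0,r_0+m]$ is the mean number of examples that the reducer *replays* per epoch. All vectors $\boldsymbol\xi,\boldsymbol\xi'$ are fresh standard Gaussians in $\mathbb R^M$.

> PerceptronPerturbMix$(\mathcal T)$
> 1. Assign each example independently to a uniformly random shard
> 2. $\mathbf w=\mathbf v=\mathbf 0$; $\ \sigma=M^{-1/2}$; $\ b_t=0$ for all $t$
> 3. while $\sigma<11$
> 4. $\quad p_t=\beta^{b_t}/W$ for all $t$, where $W=\sum_t\beta^{b_t}$
> 5. $\quad$while a fresh coin with heads probability $r/(r+1)$ lands heads
> 6. $\qquad$draw $t\sim p$ and $\boldsymbol\xi$; $\ \mathbf v\leftarrow\mathbf v+\text{Correct}(t,\mathbf w+\mathbf v+\sigma\boldsymbol\xi)$
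> 7. $\quad\mathbf s=\mathbf w+\mathbf v$; draw $\boldsymbol\xi$ and $\boldsymbol\xi'$
> 8. $\quad\mathbf d_t=\text{Correct}(t,\mathbf s+\sigma\boldsymbol\xi)$ and $\mathbf d'_t=\text{Correct}(t,\mathbf s+\sigma\boldsymbol\xi')$ for all $t$ †
> 9. $\quad\Delta=\max_t\|\mathbf d_t\|$; $\ \eta=\min\{\Lambda/N_0,\ 1/(q\Lambda\sigma),\ 1/(q\Delta)\}$
> 10. $\quad b_t\leftarrow b_t+\min\{1,q\eta\|\mathbf d'_t\|\}$ for all $t$ †
> 11. $\quad\mathbf v\leftarrow\mathbf v+{}$the longest of all the $\mathbf d_t$ and $\mathbf d'_t$ ‡
> 12. $\quad\mathbf w\leftarrow\mathbf w+\eta\mathbf s$; $\ \sigma\leftarrow(1+\eta)\sigma$
> 13. return $\mathbf w$
>
> Figure 2: Perturbed parameter mixing, with $1/0=\infty$. † Run on the shards in parallel. ‡ Ties are broken in a fixed order that does not depend on the shards.

An epoch is one iteration of the outer loop, and it takes a constant number of map-reduce rounds. The reducer broadcasts two vectors. Each shard returns its longest correction and its largest $\|\mathbf d_t\|$. After $\eta$ is announced, the shards report their total weights and supply the next epoch's sample in one batch.

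Informally, the method works as follows. A perceptron-style argument bounds the sum of $\Delta^2$ by about $\kappa^2$, so over $N$ epochs a typical $\Delta$ is at most about $\kappa/\sqrt N$. Replay prevents any one example from being badly violated by many snapshots $\mathbf s$. Each snapshot can therefore be mixed in with coefficient about $1/\Delta$ while all losses stay bounded. Meanwhile $\ln\sigma$ grows by about $N^{3/2}/\kappa$. Once $\sigma$ has grown by a factor of order $\sqrt M$, only a separating vector can have such small losses under the noise.

**Theorem 3.** *Assume $\mathcal T$ is separable with $R/\gamma\le\kappa$, and that $q\Lambda\le\kappa^2$. For any decoder and any $S\le m$, the following hold together with probability at least $3/4$.*

*(i) The algorithm in Figure 2 returns a separating vector after $N\le25\,(q\kappa\Lambda)^{2/3}$ epochs.*

*(ii) The reducer makes at most $144\Lambda\kappa^2$ mistakes. The numbers $k_{i,n}$ of mistakes on shard $i$ in epoch $n$ satisfy $\sum_n\sum_ik_{i,n}=O(\Lambda\kappa^2m/r)$.*

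*(iii) The algorithm makes $O((m+r)N_0)$ calls and takes time $O((m/S+r)N_0)$.*

*All implied constants are absolute.*

*Proof.* We have $\Lambda>81$ and $N_0^3=q^2\kappa^2\Lambda^2$, so $q\Lambda\le N_0\le\kappa^2$. Hence $\eta\le1$. An epoch increases $\sigma$ by $\eta\sigma\le1/\Lambda$, so $\sigma\le12$ throughout. A subscript $n$ denotes the value used in lines 7–9 of epoch $n$.

*Corrections.* Consider Correct$(t,\mathbf a)$. Let $\mathbf d^*$ be any vector with $(\mathbf a+\mathbf d^*)\cdot\mathbf z\ge1$ for all $\mathbf z\in\mathcal Z_t$. A large multiple of $\mathbf u$ is one such vector.

The inequality $\mathbf d^*\cdot\mathbf d\ge\|\mathbf d\|^2$ holds initially. If it holds before an update, then $\mathbf d^*$ is feasible in line 3 of Figure 1. The feasible point $\mathbf d^+$ of least norm then satisfies $\mathbf d^*\cdot\mathbf d^+\ge\|\mathbf d^+\|^2$. So the inequality always holds, and $\|\mathbf d\|\le\|\mathbf d^*\|$.

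Each update has $(\mathbf d^+-\mathbf d)\cdot\mathbf z\ge1$ and $(\mathbf d^+-\mathbf d)\cdot\mathbf d\ge0$, which give $\|\mathbf d^+\|^2\ge\|\mathbf d\|^2+1$. The loop therefore ends, say after $k$ mistakes. At that point $\ell_t(\mathbf a+\mathbf d)=0$, and either $\mathbf d=\mathbf 0$ or $\|\mathbf d\|\ge1$. The output thus satisfies
$$k\le\|\mathbf d\|^2,\qquad\ell_t(\mathbf a)\le\|\mathbf d\|\le\|\mathbf d\|^2, \tag{A1}$$
$$\|\mathbf d^*-\mathbf d\|^2\le\|\mathbf d^*\|^2-\|\mathbf d\|^2. \tag{A2}$$

*The smoothed loss.* Let $F_t(\mathbf a,\sigma)=\mathbb E\,\ell_t(\mathbf a+\sigma\boldsymbol\xi)$. If $\mathbf a\cdot\mathbf z\le0$ for some $\mathbf z\in\mathcal Z_t$, then
$$F_t(\mathbf a,\sigma)\ge\mathbb E\max\{0,-\sigma\boldsymbol\xi\cdot\mathbf z\}=\sigma/\sqrt{2\pi}. \tag{A3}$$

We use Gaussian concentration (Boucheron et al., 2013, Theorem 5.5): a $\sigma$-Lipschitz function $X$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Call a Gaussian vector $\boldsymbol\xi$ drawn by the algorithm *typical* if, for the current $\mathbf w,\mathbf v,\sigma$,
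$$|\ell_t(\mathbf a+\sigma\boldsymbol\xi)-F_t(\mathbf a,\sigma)|\le\sigma\sqrt\Lambda\qquad\text{for all }t\text{ and both }\mathbf a\in\{\mathbf w,\mathbf w+\mathbf v\}.$$
Given the past, a draw is atypical with probability at most $4me^{-\Lambda/2}$.

Define the running sums
$$D_t=\sum_n\eta_n\big(F_t(\mathbf s_n,\sigma_n)-\ell_t(\mathbf s_n+\sigma_n\boldsymbol\xi'_n)\big),$$
and consider three kinds of *failure*:

- (E1) an atypical vector is drawn;
- (E2) some $D_t$ exceeds 1 at the end of an epoch;
- (E3) $W=\sum_t\beta^{b_t}$ exceeds $em$ at the end of an epoch.

The *truncated run* is the run stopped at its first failure. An atypical vector is never used in it. An epoch that ends in (E2) or (E3) counts as completed. We analyze the truncated run and then show that failure is unlikely.

*The loss stays bounded.* We claim that initially, and after each epoch by whose end there has been no failure,
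$$F_t(\mathbf w,\sigma)\le4\qquad\text{for all }t. \tag{A4}$$
Initially $F_t\le\mathbb E\|\boldsymbol\xi\|/\sqrt M\le1$. Subadditivity and homogeneity of $\ell_t$ give
$$F_t(\mathbf w+\eta\mathbf s,\ \sigma+\eta\sigma)\le F_t(\mathbf w,\sigma)+\eta F_t(\mathbf s,\sigma).$$
Summing over epochs,
$$F_t(\mathbf w,\sigma)\le1+D_t+\sum_n\eta_n\ell_t(\mathbf s_n+\sigma_n\boldsymbol\xi'_n).$$
In each epoch both draws in line 7 are typical. By (A1) and line 9,
$$q\eta\,\ell_t(\mathbf s+\sigma\boldsymbol\xi')\le q\eta\big(\Delta+2\sigma\sqrt\Lambda\big)\le1+2/\sqrt\Lambda\le2 .$$
By (A1) the left side is also at most $q\eta\|\mathbf d'_t\|$. It is therefore at most twice the increase of $b_t$ in line 10. Since $\beta^{b_t}\le W\le em$, we have $b_t\le q$. Hence $F_t\le1+1+2b_t/q\le4$.

*The corrections are bounded.* Fix $\bar\sigma$, and let $\rho=5+\bar\sigma\sqrt\Lambda$. In the truncated run, each vector added to $\mathbf v$ in line 6 or 11 has the form $\mathbf d=\text{Correct}(t,\mathbf w+\mathbf v+\sigma\boldsymbol\xi)$, with $\boldsymbol\xi$ typical and the current $\mathbf w,\mathbf v,\sigma$.

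Suppose $\sigma\le\bar\sigma$. Then (A4) gives $\ell_t(\mathbf w+\sigma\boldsymbol\xi)\le\rho-1$, so
$$(\mathbf w+\sigma\boldsymbol\xi+\rho\kappa\mathbf u)\cdot\mathbf z\ge1\qquad\text{for all }\mathbf z\in\mathcal Z_t .$$
Thus (A2) applies with $\mathbf d^*=\rho\kappa\mathbf u-\mathbf v$. Adding $\mathbf d$ lowers $\|\rho\kappa\mathbf u-\mathbf v\|^2$ by at least $\|\mathbf d\|^2$, and this quantity starts at $\rho^2\kappa^2$.

Call an epoch *early* if $\sigma_n\le\Lambda^{-1/2}$, and *late* otherwise. Since $\sigma$ increases, the early epochs come first. Taking $\bar\sigma=\Lambda^{-1/2}$ and then $\bar\sigma=11$, we find that the vectors added to $\mathbf v$ satisfy
$$\sum_{\text{early epochs}}\|\mathbf d\|^2\le36\kappa^2,\qquad\sum_{\text{all epochs}}\|\mathbf d\|^2\le G:=144\Lambda\kappa^2. \tag{A5}$$
By line 11, the same bounds hold for $\sum\Delta_n^2$ over completed epochs.

*Counting epochs.* Since $\eta\le2\ln(1+\eta)$ on $[0,1]$ and $\sigma\le12$, the completed epochs satisfy
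$$\sum_{\text{all}}\eta_n\le2\ln(12\sqrt M)\le\Lambda,\qquad\sum_{\text{late}}\eta_n\le2\ln(12\sqrt\Lambda)\le2\sqrt\Lambda .$$
Classify them by a term that attains the minimum in line 9. At most $N_0$ epochs have $\eta=\Lambda/N_0$. An epoch with $\eta=1/(q\Lambda\sigma)$ raises $\sigma$ by $1/(q\Lambda)$, so there are at most $12q\Lambda\le12N_0$ of these.

For any set $I$ of epochs with $\eta=1/(q\Delta)$, Hölder's inequality gives
$$|I|^3\le\Big(\sum_{n\in I}\Delta_n^2\Big)\Big(\sum_{n\in I}\frac1{\Delta_n}\Big)^2=q^2\Big(\sum_{n\in I}\Delta_n^2\Big)\Big(\sum_{n\in I}\eta_n\Big)^2 .$$
By (A5), the right side is at most $36N_0^3$ for the early epochs of this type, and at most $576N_0^3$ for the late ones. So the number $N$ of completed epochs in the truncated run satisfies
$$N\le\big(1+12+36^{1/3}+576^{1/3}\big)N_0\le25N_0. \tag{A6}$$

*The effect of replay.* Let $A$ be the sum of $\sum_tp_t(\|\mathbf d_t\|^2+\|\mathbf d'_t\|^2)$ over the completed epochs of the truncated run. Just before the $j$-th coin toss of that run, define
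$$H_j=\mathbb E_{t\sim p,\ \boldsymbol\xi}\Big[\|\text{Correct}(t,\mathbf w+\mathbf v+\sigma\boldsymbol\xi)\|^2\ \mathbf 1\{\boldsymbol\xi\text{ typical}\}\Big].$$
Set $H_j=0$ if there is no such toss.

Given the past, this toss contributes $\frac r{r+1}H_j$ in expectation to the second sum in (A5), through line 6. It contributes at most $\frac2{r+1}H_j$ in expectation to $A$, through line 8. Summing over $j$ gives $\frac r{r+1}\mathbb E\sum_jH_j\le G$, and therefore
$$\mathbb EA\le2G/r. \tag{A7}$$

*Failure is unlikely.* By (A7) and Markov's inequality, $A\le32G/r$ with probability at least $15/16$. This event excludes (E3). Indeed, $\beta^x\le1+\beta x$ on $[0,1]$, so by (A1) an epoch multiplies $W$ by at most $1+\beta q(\Lambda/N_0)\sum_tp_t\|\mathbf d'_t\|^2$. Throughout the truncated run we then have
$$\ln\frac Wm\le\frac{\beta q\Lambda}{N_0}\,A\le\frac{r_0}r\le1 .$$

For (E2), note that $\mathbf s_n,\sigma_n,\eta_n$ are determined by $\boldsymbol\xi_n$ and the earlier draws, and $\boldsymbol\xi'_n$ is independent of these. This is the reason for using two draws. By Gaussian concentration,
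$$\exp\Big(\lambda D_t-\frac{\lambda^2}2\sum_n\eta_n^2\sigma_n^2\Big)$$
is a nonnegative supermartingale along the untruncated run, with initial value 1. Also $\sum_n\eta_n^2\sigma_n^2\le\Lambda^{-1}\sum_n\eta_n\sigma_n\le12/\Lambda$. Take $\lambda=\Lambda/12$. By the maximal inequality for nonnegative supermartingales, $D_t$ ever exceeds 1 with probability at most $e^{-\Lambda/24}$. So (E2) has probability at most $me^{-\Lambda/24}\le1/32$.

For (E1), the truncated run begins at most $26N_0\le26\kappa^2$ epochs. Each draws at most $r+2$ Gaussian vectors in conditional expectation. Since $r_0=4608\beta N_0^2/q$, we have $r+2\le13000\,m\kappa^4$. So (E1) has probability at most
$$26\kappa^2\cdot13000\,m\kappa^4\cdot4m\,(32mM\kappa)^{-12}<1/32 .$$

Thus, with probability at least $7/8$, there is no failure and $A\le32G/r$. Call such a run *good*.

*Separation and mistakes.* By (A6), a good run halts within $25N_0$ epochs. It ends with $\sigma\ge11$, so (A4) gives $F_t(\mathbf w,\sigma)\le4<\sigma/\sqrt{2\pi}$ for every $t$. By (A3), $\mathbf w$ separates $\mathcal T$. This proves (i).

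By (A1) and (A5), the reducer makes at most $G$ mistakes. In a good run $p_t\ge1/(em)$ at all times. By (A1), the total number $K$ of mistakes on the shards satisfies
$$K\le emA\le32eGm/r\le mN_0 .$$
This proves (ii).

*Calls and time.* The truncated run executes line 6 at most $26rN_0$ times in expectation. Except with probability $1/16$, it does so $O(rN_0)$ times. Since $\Lambda G\le rN_0$, the reducer then makes $O(rN_0)$ calls in a good run. The shards make $2mN+K=O(mN_0)$ calls in total.

It remains to balance the shards. The variables computed in lines 2–13 are independent of the assignment in line 1, so we may condition on them and assume that the run is good. In epoch $n$, let $C_t$ be the number of calls that line 8 spends on example $t$. By (A1), $C_t\le B_n:=2+2\|\mathbf d\|^2$, where $\mathbf d$ is the vector chosen in line 11.

Let $L_i$ be the load of shard $i$ in this epoch. Since $e^x\le1+2x$ on $[0,1]$,
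$$\mathbb Ee^{L_i/B_n}\le\exp\Big(\frac{2\sum_tC_t}{SB_n}\Big).$$
Bounding $\max_ie^{L_i/B_n}$ by the sum and applying Jensen's inequality gives
$$\mathbb E\max_iL_i\le\frac2S\sum_tC_t+B_n\ln S .$$
Summed over epochs, this is at most $2(2mN+K)/S+2(N+G)\ln S$. Since $N\le G$ and $\ln S\le\Lambda$, the sum is $O((m/S+r)N_0)$. By Markov's inequality, the time spent on the shards is of this order except with probability $1/16$.

The exceptional probabilities total at most $\frac18+\frac1{16}+\frac1{16}=\frac14$. □

### 4.3 Analysis

The assumption $q\Lambda\le\kappa^2$ loses nothing. When it fails we have $\kappa^2<N_0$, and Theorem 1 already meets the bounds on epochs, calls and time. In what follows we run iterative parameter mixing in that case. Also, $m$ further calls verify the output. Restarting any run that fails or exceeds its budget therefore gives a learner that is always correct and has the same expected costs up to a constant factor.

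The parameter $q$ trades epochs against replay, since $r_0N_0=O(\beta q\Lambda^2\kappa^2)$. First take $q=\ln(em)$ and $r=r_0$, so that $\beta=e$. For all $m$ and all $S\le m$ we obtain
$$O\big(\kappa^{2/3}\Lambda^{4/3}\big)\text{ epochs}\qquad\text{and}\qquad\text{time }\ O\Big(\frac mS\,\kappa^{2/3}\Lambda^{4/3}+\kappa^2\Lambda^3\Big). \tag{1}$$
The reducer receives $O(\kappa^2\Lambda^3)$ examples over the whole run.

Next suppose that $m\ge(\kappa\Lambda)^2$, and take $q=3$ and $r=r_0$. Then $r_0=O(m^{1/3}(\kappa\Lambda)^{4/3})=O(m)$. Both the number of epochs and the total number of calls divided by $m$ are
$$O\big(\min\{\kappa^2,\ (\kappa\Lambda)^{2/3}\}\big). \tag{2}$$

Finally, raising $r$ to $\max\{r_0,m/S\}$ sends more examples to the reducer but changes neither (1) nor (2). Part (ii) of Theorem 3 then gives
$$\sum_{n=1}^N\sum_{i=1}^S\frac{k_{i,n}}S=O(\Lambda\kappa^2).$$
So the faster strategy also retains the mistake bound of Theorem 1 for uniform mixing, up to one logarithmic factor.

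## 5 Optimality

We now show that (1) is optimal up to logarithmic factors, and (2) up to a constant factor. The lower bounds allow unlimited communication and let any machine decode any example.

**Theorem 4.** *Let $\kappa\ge100$ and $M\ge\max\{m\kappa^2,\kappa^{12}\}$. Consider a randomized learner limited to $Q$ calls and $T$ steps on $S\le m$ machines. Suppose that, for every training set with parameters $m,M,\kappa$ and every exact decoder, it returns a separating vector with probability at least $1/2$. Then*
$$Q>\frac m{16}\left\lfloor\frac{\min\{\kappa^2,(\kappa\ln M)^{2/3}\}}{100}\right\rfloor\qquad\text{and}\qquad T\ge\left\lfloor\frac{\kappa^2}{100}\right\rfloor .$$

*Proof.* We use the guards and notation of Theorem 2, with $\tau=M^{-1/4}$ and a uniformly random orthonormal sequence $\mathbf e_1,\dots,\mathbf e_J$ in $V$.

For a uniform unit vector $\mathbf e$ in dimension $d$ and a fixed vector $\mathbf a$, we have $\Pr(|\mathbf a\cdot\mathbf e|>\tau\|\mathbf a\|)\le2e^{-d\tau^2/2}$ (Ball, 1997, Lemma 2.2). Given $\mathbf e_1,\dots,\mathbf e_h$, each later $\mathbf e_j$ is uniform on the unit sphere of a subspace of dimension at least $M/2$. So a vector computed from $\mathbf e_1,\dots,\mathbf e_h$ and independent randomness fails to be $h$-blind with probability at most $2Je^{-\sqrt M/4}$. Each simulation below produces at most $mJ+1\le M$ such vectors. The probability that any of them fails to be blind is at most
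$$2M^2e^{-\sqrt M/4}<1/4. \tag{3}$$

*Calls.* Let $J=\lfloor\min\{\kappa^2,(\kappa\ln M)^{2/3}\}/100\rfloor$, which is at least 1. Then $J^{3/2}\le\kappa\ln M/1000$, so $\theta J\le\ln M/200$. Hence
$$(1-\theta)^J\ge e^{-2\theta J}\ge M^{-1/100}\ge0.016\,M^{-1/6}\ln M\ge16J^{3/2}\tau .$$
The third inequality uses $M^a\ge a\ln M$, and the fourth uses $\kappa\le M^{1/12}$. This is condition (C), so the chain of Theorem 2 is available.

Choose $t_1,\dots,t_J$ uniformly, independently of each other and of the vectors. Suppose $Q\le mJ/16$, and run the learner against the simulation from Theorem 2. While the counter equals $h$, the learner's view is a function of its coins, the indices $t_j$, and $\mathbf e_1,\dots,\mathbf e_h$. By (3), except with probability less than $1/4$, every query and the output are blind for the current counter.

Let stage $h$ consist of the calls issued while the counter equals $h$. Condition on the coins, all the vectors, and $t_1,\dots,t_h$. This fixes the sequence of examples that the learner calls in stage $h$ until it meets $t_{h+1}$, and $t_{h+1}$ is still uniform. So the stage is completed within $m/8$ calls with probability at most $1/8$.

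To complete all $J$ stages within $mJ/16$ calls, the learner must complete at least $J/2$ of them this quickly. By Markov's inequality this has probability at most $1/4$.

With probability greater than $1/2$, therefore, the simulation equals the true run, the counter ends below $J$, and the output is blind. By (B1), the output does not separate. Some fixed training set then has success probability below $1/2$, a contradiction.

*Steps.* Let $J=\lfloor\kappa^2/100\rfloor$. Give every example the guards and all of the constraints
$$\mathbf c_j=\mathbf e_j-8\tau(J+1-j)\,\mathbf e_0,\qquad1\le j\le J .$$
Since $\tau\le\kappa^{-3}$, we have $8\tau J\le1/(4\sqrt J)\le1/4$. So every constraint has norm at most 2 and inner product at least 1 with $\mathbf u^*$. Hence $R/\gamma\le2\sqrt{20J}\le\kappa$. A separating vector has $\mathbf w\cdot\mathbf e_J>8\tau w_0>\tau\|\bar{\mathbf w}\|$, so (B1) holds for this training set.

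To check (B2), let $\mathbf w$ be $h$-blind and let $j\ge h+2$. If $w_0>\|\bar{\mathbf w}\|/4$, then
$$\mathbf w\cdot(\mathbf c_j-\mathbf c_{h+1})\ge8\tau w_0-2\tau\|\bar{\mathbf w}\|>0,$$
so $\mathbf c_j$ is not a minimizer. Otherwise
$$\mathbf w\cdot\mathbf c_j\ge-(\tau+1/16)\|\bar{\mathbf w}\|\ge-\|\bar{\mathbf w}\|/4\ge\phi(\mathbf w),$$
and a guard takes precedence.

Suppose $T<J$. Simulate step $h+1$ by deleting all $\mathbf c_j$ with $j\ge h+2$. The queries of that step then depend only on the coins and $\mathbf e_1,\dots,\mathbf e_h$. The output depends only on the coins and $\mathbf e_1,\dots,\mathbf e_{J-1}$. By (3) and (B2), with probability greater than $3/4$ the simulation equals the true run and the output is $(J-1)$-blind. By (B1), this is again a contradiction. □

Under the assumptions of Theorem 4 we have $\Lambda=\Theta(\ln M)$. For $m\ge(\kappa\Lambda)^2$, comparison with (2) shows that the optimal number of decoder calls is
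$$\Theta\big(m\min\{\kappa^2,\ (\kappa\ln M)^{2/3}\}\big).$$

Since $T$ steps allow at most $ST$ calls, every learner also needs time $\Omega(m\kappa^{2/3}/S+\kappa^2)$. This matches (1) up to powers of $\Lambda$. Up to those factors, adding machines gives a linear speedup until $S$ reaches $m/\kappa^{4/3}$, and no learner gains in the worst case beyond that point.

## 6 Conclusions

We have shown that the $R^2/\gamma^2$ epochs of iterative parameter mixing can be reduced to $\tilde O((R/\gamma)^{2/3})$, with the same decoder and with exact separation. In high dimension the resulting time is optimal up to logarithmic factors, and on large training sets the number of decoder calls is optimal up to a constant. Both the randomization and the logarithmic dependence on the number of features are necessary.

These are worst-case results for separable data. We have not tuned the constants or run experiments, and the perturbations are dense, which our cost measure does not charge for. We also leave open the optimal number of calls when $M$ is too small for Theorem 4 to apply.
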